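# Collecting Many Attributes with Non-Interactive Local Differential Privacy: Near-Tight Bounds for Arbitrary Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

An aggregator often wants to learn something about each of the $d$ attributes in its users' records. Under local differential privacy (LDP), the standard solution lets each user report on only one attribute, so the costs of the $d$ tasks add up. We determine how many users are really needed.

Our setting is non-interactive $\epsilon$-LDP with public coins and $\epsilon\le1$. Records are drawn independently from an arbitrary distribution on a finite domain, and each attribute carries an arbitrary task about its marginal. Up to logarithmic factors and a small change in each task's failure probability, the optimal number of users is given by a formula in single-attribute quantities. A worst-case cost, the *peak*, is paid once for all attributes. Only an average-case cost, the *load*, adds up. One bit per user suffices.

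With $k$ values per attribute, the standard solution therefore loses at most a factor of about $\min(d,k)$. This loss occurs for a basic statistic. For large $k$, estimating each of the $d$ entropies within $\alpha\le1/50$ takes $\tilde\Theta\big((k^2+dk)/(\alpha\epsilon)^2\big)$ users, and this lower bound holds even with full interaction. Up to logarithmic factors, the entropies of $k$ arbitrarily correlated attributes cost as much as the entropy of one.

## 1 Introduction

A single diagnostic report from a phone can contain hundreds of fields. Local differential privacy lets a vendor study such reports without seeing them, because each device randomizes its record before sending it. The privacy budget protects the whole record, so all the analyses must share it. How they share it is a basic design decision in any LDP system.

Nguyên et al. [1] addressed this decision in their Harmony system. They observed that dividing the budget among $d$ attributes multiplies the error by $d$. Letting each user spend the full budget on one random attribute multiplies it by only $\sqrt d$. This rule, which we call *attribute sampling*, has become the standard way to handle multi-attribute data [2, 3].

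The evidence for the rule comes from means and frequencies, where matching lower bounds are known [4, 7, 8]. An aggregator also wants to test hypotheses, measure drift and select features. To our knowledge, the cost of $d$ such tasks on one record has not been characterized, and it was not known whether attribute sampling remains optimal when the attributes can be arbitrarily correlated.

We answer both questions for non-interactive protocols with $\epsilon\le1$ and finite domains. Describe a way of solving one task by a random map $\Phi$ from attribute values to vectors, whose population mean is observed in unit Gaussian noise. Its *peak* is the largest possible value of $\|\Phi(a)\|^2$. Its *load* is $\max_a\mathbb E\|\Phi(a)\|^2$. Theorem 1 shows that

$$
\text{optimal number of users}\ \approx\ \frac1{\epsilon^2}\,\min\Big(\max_j\ \mathrm{peak}_j+\sum_j\mathrm{load}_j\Big).
$$

The minimum is over all ways of solving the $d$ tasks separately. The symbol $\approx$ hides factors logarithmic in this minimum, and an arbitrarily small constant change in the failure probability. Each task must be solved whatever the distribution of the other attributes. There is no other assumption on the tasks, and the hidden factors do not otherwise depend on $d$ or on the domain sizes.

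Attribute sampling pays the sum of the peaks. For means, frequencies and quantiles under maximum error, load and peak nearly coincide, and attribute sampling is optimal up to logarithmic factors and a factor of two in the error (Corollary 3). For entropy at a small constant accuracy, the peak is about $k^2$ while the load is about $k$. Attribute sampling then needs about $dk^2/\epsilon^2$ users, whereas the optimum is about $(k^2+dk)/\epsilon^2$ (Theorem 2).

### 1.1 Potential Use Case

Suppose a vendor wants to know which of $d$ device settings, each with $k$ values, are informative about a crash. The mutual information between a setting and the crash flag is a signed sum of three entropies. The vendor therefore needs $2d+1$ entropies of strongly correlated attributes.

An entropy is a sum over values, and it can be estimated by measuring a few random frequencies very precisely and the others coarsely. With one attribute this brings no saving, since under LDP one precise frequency costs about as much as all of them. With many attributes, a given record hits a precisely measured value in only a small fraction of its fields. The precise measurements of different attributes can then share the same users. At constant accuracy, $\tilde O((k^2+dk)/\epsilon^2)$ users suffice to score every setting.

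Section 2 defines the model. Section 3 proves the general characterization, and Section 4 treats entropies and sorted histograms. Section 5 discusses earlier work, and Section 6 lists what remains open.

## 2 Preliminaries

| Notation | Meaning |
|---|---|
| $n$, $d$ | Numbers of users and of attributes |
| $\mathcal X_j$ | Finite domain of attribute $j$ |
| $P$, $P_j$ | Distribution on $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_d$, and its $j$-th marginal |
| $\Phi P$ | The vector $\sum_aP(a)\Phi(a)$ |
| $Z$ | A standard Gaussian variable or vector |
| $C$, $c$ | Positive absolute constants, which may change between uses |

User $i$ holds a record $x_i\in\mathcal X$. The records are independent samples from an unknown $P$. Numeric attributes may be discretized as finely as desired. Throughout, $0<\epsilon\le1$ and $0<\delta\le1/2$. Norms are Euclidean unless marked otherwise, and entropies are in nats.

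**Definition 1 (protocol).** A non-interactive protocol draws public coins $\omega$, independently of the data. User $i$ sends one message with law $Q_{i,\omega}(\cdot\mid x_i)$, and the aggregator computes its output from $\omega$ and the messages. The protocol is $\epsilon$-LDP if $Q_{i,\omega}(E\mid x)\le e^\epsilon Q_{i,\omega}(E\mid x')$ for all $i,\omega,x,x'$ and all events $E$.

**Definition 2 (task).** A task $T_j$ assigns a set $T_j(P_j)$ of acceptable answers to every distribution $P_j$ on $\mathcal X_j$. A protocol with outputs $y_1,\dots,y_d$ solves $T_1,\dots,T_d$ with failure $\beta$ if
$$\Pr[y_j\notin T_j(P_j)]\le\beta\qquad\text{for every $P$ on $\mathcal X$ and every $j$.}$$
We write $N_\beta(T_1,\dots,T_d)$ for the least number of users of a non-interactive $\epsilon$-LDP protocol that does so.

**Definition 3 (sketch).** A sketch for $T_j$ consists of a random map $\Phi:\mathcal X_j\to\mathbb R^D$ and a randomized decoder. The decoder sees the coins that generated $\Phi$, together with $\Phi P_j+Z$. The sketch has failure $\beta$ if, for every $P_j$, the decoder's answer is acceptable with probability at least $1-\beta$. Its peak and load are
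$$\operatorname{ess\,sup}\ \max_a\|\Phi(a)\|^2\qquad\text{and}\qquad\max_a\ \mathbb E\|\Phi(a)\|^2 .$$
Let $\lambda_\beta(T_j,B)$ be the infimum of the load over sketches with failure $\beta$ and peak at most $B$.

We use two standard facts. The first is
$$\mathrm{TV}\big(N(u,I),N(v,I)\big)\le\|u-v\|/2.\tag{1}$$
For the second, let $\nu=\nu_1\times\dots\times\nu_d$, and let $q:\mathcal X\to[e^{-\epsilon},e^\epsilon]$ have $\mathbb E_\nu q=1$. Let $h_j(a)$ be the mean of $q-1$ when attribute $j$ is fixed to $a$ and the others follow $\nu$. Then $h_j^2<3\epsilon^2$, and
$$\sum_j\mathbb E_{\nu_j}h_j^2\le(e^\epsilon-1)^2<3\epsilon^2.\tag{2}$$
This is Bessel's inequality, since the $h_j$ are projections of $q-1$ onto orthogonal subspaces of $L^2(\nu)$.

**Remark.** Definition 2 covers estimation, search and testing. In a testing task, every answer is acceptable outside the two hypotheses. However, the answer for attribute $j$ may not rely on a promise about the other attributes. For estimating one number per attribute, repeating a protocol with failure $1/3$ on $O(\log d)$ groups and taking medians makes all the answers correct simultaneously with constant probability.

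## 3 Solving Arbitrary Tasks on Many Attributes

For tasks $T_1,\dots,T_d$, write $N_\beta=N_\beta(T_1,\dots,T_d)$ and define
$$\Gamma_\beta=\inf_{B\ge1}\Big\{B+\sum_{j=1}^d\lambda_\beta(T_j,B)\Big\}.$$

**Theorem 1.** For all tasks on finite domains, all $\epsilon\le1$ and all $\delta\le1/2$,
$$N_{\beta+\delta}\le\frac{C}{\delta^2\epsilon^2}\,\Gamma_\beta\ln\frac{\Gamma_\beta}{\delta},\qquad\qquad \Gamma_{\beta+\delta}\le1+C\epsilon^2N_\beta\,\ln^2\frac{2+\epsilon^2N_\beta}{\delta}.$$
The first bound is achieved with one bit per user. The second remains true if protocols need only be correct on independent attributes.

In particular, arbitrary correlation costs at most logarithmic factors in this model. Section 3.1 proves the first bound and Section 3.2 proves the second.

### 3.1 Building a Protocol from Sketches

**Attribute sampling.** We give this method its most favorable form. Each task receives its own group of users, of the best size, and runs its best single-attribute protocol. The cost is $\sum_jN_\beta(T_j)$.

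**Proposed method.** Algorithm 1 draws the $d$ sketches independently and concatenates them. For any fixed record, the squared length of the concatenation is a sum of independent bounded terms, so it is governed by the total load. The user then applies a one-bit form of the hemisphere mechanism of Duchi et al. [4].

> **Algorithm 1: Joint collection.**
> *Input:* sketches for $T_1,\dots,T_d$ and a radius $R_0>0$.
>
> 1. Set $\eta=\delta\epsilon/4$, $\kappa=\eta\sqrt{2/\pi}$, $n=\lceil2R_0^2/\kappa^2\rceil$ and $R=\kappa\sqrt{n/2}\ge R_0$.
> 2. Publicly draw $\Phi_1,\dots,\Phi_d$ independently. For $x=(a_1,\dots,a_d)$, let $\Phi(x)=(\Phi_1(a_1),\dots,\Phi_d(a_d))$.
> 3. Let $\tilde\Phi(x)=\Phi(x)$ if $\|\Phi(x)\|\le R$, and $\tilde\Phi(x)=0$ otherwise.
> 4. Publicly draw independent standard Gaussian vectors $g_1,\dots,g_n$.
> 5. User $i$ computes $v_i=\tilde\Phi(x_i)/R$ and sends $b_i\in\{-1,1\}$ with mean $\eta\|v_i\|\operatorname{sgn}\langle g_i,v_i\rangle$.
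> 6. The aggregator forms $Y=\big(n^{-1/2}\sum_ib_ig_i+Z\big)/\sqrt2$ and gives the $j$-th block of $Y$ to the $j$-th decoder.

**Lemma 1.** Algorithm 1 is $\epsilon$-LDP.

*Proof.* For all coins and records, each message has probability between $(1-\eta)/2$ and $(1+\eta)/2$. The ratio of these bounds is at most $e^{4\eta}\le e^\epsilon$. ∎

**Lemma 2.** Given $\Phi$, the law of $Y$ is within total variation $\delta/2$ of $N(\tilde\Phi P,I)$.

*Proof.* The vectors $V_i=b_ig_i$ are i.i.d. Given $v_i=v$, the density of $V_i$ relative to a standard Gaussian $g$ is $1+\eta\|v\|\operatorname{sgn}\langle\cdot,v\rangle$. Put $\bar v=\tilde\Phi P/R$. We replace the $V_i$, one at a time, by independent copies of $g+\kappa\bar v$.

Fix an event $E$ and let $\psi(y)=\Pr[y+Z\in E]$. For a unit vector $u$,
$$|\partial_u^2\psi(y)|=\big|\mathbb E[\mathbf 1_E(y+Z)(\langle Z,u\rangle^2-1)]\big|\le1.$$
Fix $y$, and put $\bar\psi(w)=\mathbb E\,\psi(y+(g+w)/\sqrt n)$. For $v\ne0$, let $u=v/\|v\|$ and write $g=g^\perp+\xi u$, with $g^\perp$ orthogonal to $u$. Let $F(t)=\mathbb E\,\psi(y+(g^\perp+tu)/\sqrt n)$. Then $|F''|\le1/n$, and
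$$\mathbb E[\psi(y+V_i/\sqrt n)\mid v_i=v]=\bar\psi(0)+\eta\|v\|\,\mathbb E[\operatorname{sgn}(\xi)F(\xi)].\tag{3}$$
Taylor's theorem gives
$$\Big|\mathbb E[\operatorname{sgn}(\xi)F(\xi)]-\sqrt{2/\pi}\,F'(0)\Big|\le\frac1{2n},\qquad|F'(0)-\mathbb EF'(\xi)|\le\frac1n.$$
Since $\mathbb EF'(\xi)=\langle\nabla\bar\psi(0),u\rangle$, expression (3) is within $3\eta/(2n)$ of $\bar\psi(0)+\kappa\langle\nabla\bar\psi(0),v\rangle$. This also holds for $v=0$. The average of the latter expression over $v$ is within $\kappa^2/(2n)\le\eta/(2n)$ of $\bar\psi(\kappa\bar v)$.

Each replacement therefore changes $\Pr[n^{-1/2}\sum_iV_i+Z\in E]$ by at most $2\eta/n$. After all the replacements, $Y$ has law $N(\kappa\sqrt{n/2}\,\bar v,I)=N(\tilde\Phi P,I)$. Finally, $2\eta\le\delta/2$. ∎

**Lemma 3.**

(a) Suppose the sketches have failure $\beta$, peaks at most $B$ where $B\ge1$, and total load $S$. Then
$$N_{\beta+\delta}\le C\,\frac{S+B\ln(B/\delta)}{\delta^2\epsilon^2}.$$

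(b) If a single task $T$ has a sketch with failure $\beta$ and peak $B\ge0$, then $N_{\beta+\delta}(T)\le CB/(\delta\epsilon)^2$.

*Proof.* (a) Take $R_0^2=2S+B\ln(\sqrt B/\delta)$. For a fixed record $x=(a_1,\dots,a_d)$, the variables $\|\Phi_j(a_j)\|^2/B$ are independent and lie in $[0,1]$. Since $e^t\le1+2t$ on that interval,
$$\Pr\nolimits_\Phi[\|\Phi(x)\|>R]\le e^{(2S-R^2)/B}\le\delta/\sqrt B.$$
The $j$-th block of $\tilde\Phi P$ differs from $\Phi_jP_j$ by at most $\sqrt B\,P\{x:\|\Phi(x)\|>R\}$ in norm. This has expectation at most $\delta$, whatever the correlations in $P$. By (1) and Lemma 2, the failure probability of decoder $j$ rises by at most $\delta/2+\delta/2$.

(b) If $B\le\delta^2$, use no users, give the decoder pure noise, and apply (1). Otherwise take $R_0^2=B$. No record is clipped, so Lemma 2 applies directly. ∎

### 3.2 Extracting Sketches from a Protocol

Fix a protocol with $n\ge1$ users that has failure $\beta$ on all product distributions. (With no users, the zero maps serve as sketches.) Its messages may mix the attributes in any way. We isolate attribute $j$ by filling the other attributes with synthetic values, whose distribution is chosen by a minimax argument.

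For a product distribution $\nu$ and coins $\omega$, define
$$\bar Q_i=\sum_x\nu(x)\,Q_{i,\omega}(\cdot\mid x),\qquad q_i(z,x)=\frac{dQ_{i,\omega}(\cdot\mid x)}{d\bar Q_i}(z).$$
For $\bar Q_i$-almost every message $z$, the function $q_i(z,\cdot)$ satisfies the hypotheses of (2). Call its projections $h_{ij}(z,\cdot)$.

Suppose attribute $j$ follows $P_j$ and the other attributes independently follow $\nu$. Then the message of user $i$ has density $1+f_i$ relative to $\bar Q_i$, where
$$f_i(z)=\sum_aP_j(a)h_{ij}(z,a),\qquad 1+f_i\in[1/e,e],\qquad\mathbb E_{\bar Q_i}f_i=0.\tag{4}$$
Put
$$e_j^\nu(a)=\mathbb E_\omega\sum_i\mathbb E_{z\sim\bar Q_i}h_{ij}(z,a)^2 .$$

**Lemma 4.** There is a random product distribution $\nu$, taking finitely many values, such that the numbers $s_j=\max_a\mathbb E_\nu\, e_j^\nu(a)$ satisfy $\sum_js_j\le3n\epsilon^2$.

*Proof.* Let $\mathcal E$ be the closed convex hull of the vectors $e^\nu=(e_j^\nu(a))_{j,a}$. It is a compact set in a finite-dimensional space. Consider the payoff $\sum_j\langle\nu_j,e_j\rangle$, which is bilinear in $(\nu_1,\dots,\nu_d)$ and $e\in\mathcal E$.

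By (2), the response $e=e^\nu$ has payoff at most $n(e^\epsilon-1)^2$. The minimax theorem gives a point $e\in\mathcal E$ with
$$\sum_j\max_ae_j(a)\le n(e^\epsilon-1)^2<3n\epsilon^2.$$
Approximate this point by a finite convex combination of the vectors $e^\nu$. ∎

**Lemma 5.** Let $L=\lceil\ln(21(1+s_j)/\delta)\rceil$. Task $T_j$ has a sketch with failure $\beta+\delta$, load at most $90L^2s_j$ and peak at most $270L^2n\epsilon^2$.

*Proof.* Put $K=\sqrt{18L}$ and $\gamma=e^{-L}\le1/20$. Draw $\nu$ as in Lemma 4, and draw $\omega$. For each user $i$, draw independent proposals $z_{i,1},\dots,z_{i,5L}$ from $\bar Q_i$. Define
$$\Phi(a)=\big(Kh_{ij}(z_{i,t},a)\big)_{i\le n,\ t\le5L}.$$
The bounds on load and peak follow from the definition of $s_j$ and from $h_{ij}^2<3\epsilon^2$.

The decoder observes $Y_{i,t}=Kf_i(z_{i,t})+Z_{i,t}$. It accepts $z_{i,t}$ with probability $\frac14\operatorname{clip}(1+Y_{i,t}/K)$, where clip truncates to $[0,4]$. The simulated message of user $i$ is the first accepted proposal, or a fresh sample from $\bar Q_i$ if none is accepted. The decoder runs the aggregator on these messages and returns its $j$-th answer.

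Condition on $\nu$ and $\omega$, so that the simulated messages are independent. Fix $i$ and write $f=f_i$. Let $\mu(u)=\mathbb E\operatorname{clip}(1+u+Z/K)$. For $1+u\in[1/e,e]$,
$$0\le1-\mu'(u)\le\Pr[|Z|\ge K/3]\le\gamma.$$
Also $|\mu(0)-1|\le\mathbb E(|Z|/K-1)_+\le\gamma$. Hence $\mu(f)=\mu(0)+f+r$, where $|r|\le\gamma|f|$.

Let $\bar\mu$ and $\bar r$ be the means of $\mu(f)$ and $r$ under $\bar Q_i$. By (4), $|\bar\mu-1|\le3\gamma$. All proposals are rejected with probability $p=(1-\bar\mu/4)^{5L}\le\gamma$. The simulated message therefore has density $1+\tilde f$, where
$$\tilde f=\frac{1-p}{\bar\mu}\,(f+r-\bar r).$$
The prefactor is within $5\gamma$ of one, so $\|\tilde f-f\|\le7\gamma\|f\|$ in $L^2(\bar Q_i)$. Since $1+f\ge1/e$, the relative entropy of the simulated message from the true one is at most
$$\mathbb E_{\bar Q_i}\frac{(\tilde f-f)^2}{1+f}\le134\,\gamma^2\|f\|^2.$$

By Jensen's inequality, $\mathbb E_{\nu,\omega}\sum_i\|f_i\|^2\le s_j$. By Pinsker's inequality, the simulated and true laws of $(\nu,\omega,\text{messages})$ are within total variation $\gamma\sqrt{67s_j}\le\delta$. For every value of $\nu$, the protocol fails on task $j$ with probability at most $\beta$ under the true law. ∎

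*Proof of Theorem 1.* For the first bound, apply Lemma 3(a) to sketches that come within a factor of two of $\Gamma_\beta$. For the second, apply Lemmas 4 and 5 with $n=N_\beta$. Every $L$ is at most $C\ln((2+n\epsilon^2)/\delta)$. So the largest peak and the total load are both at most $Cn\epsilon^2\ln^2((2+n\epsilon^2)/\delta)$. ∎

### 3.3 Comparing with Attribute Sampling

When one task is posed on many attributes, only its load matters. Let $\bar N_\beta(T)=\lim_{d\to\infty}N_\beta(T,\dots,T)/d$, which exists by subadditivity. Let $\lambda_\beta(T)=\inf_B\lambda_\beta(T,B)$.

**Corollary 1.** For every task $T$ on a finite domain,
$$\epsilon^2\bar N_{\beta+\delta}(T)\le\frac C{\delta^2}\lambda_\beta(T),\qquad\lambda_{\beta+\delta}(T)\le C\epsilon^2\bar N_\beta(T)\ln^2\frac{2+\epsilon^2\bar N_\beta(T)}\delta.$$

*Proof.* For the first bound, fix a sketch and let $d\to\infty$ in Lemma 3(a). For the second, apply Lemma 5 to an attribute with $s_j\le3n\epsilon^2/d$, and let $d\to\infty$. ∎

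**Corollary 2.** Suppose every attribute has at most $k$ values, and let $n=N_\beta(T_1,\dots,T_d)$. Then
$$\sum_jN_{\beta+3\delta}(T_j)\le\frac C{\delta^3}\,\min(d,k)\;n\,\ln^2\frac{2+n\epsilon^2}\delta.$$

*Proof.* Fixing the other attributes shows that $N_\beta(T_j)\le n$, which gives the factor $d$. For the factor $k$, take the sketches of Lemma 5, with loads $\lambda_j$. We have $\mathbb E\max_a\|\Phi_j(a)\|^2\le k\lambda_j$. Replace $\Phi_j$ by zero when this maximum exceeds $k\lambda_j/\delta$, which happens with probability at most $\delta$. Now apply Lemma 3(b) and sum over $j$. ∎

Call a statistic $F$ with values in $[0,1]$ *quasi-linear* if the sets $\{P:F(P)\le u\}$ and $\{P:F(P)\ge u\}$ are convex for every $u$. Frequencies, range queries, and the means and quantiles of rescaled numeric attributes are all quasi-linear.

**Corollary 3.** Suppose each task asks for at most $m$ quasi-linear statistics, all within $\alpha\le1$. Let $n=N_{1/3}(T_1,\dots,T_d)$. Then attribute sampling achieves error $2\alpha$ and failure $1/3$ with at most $Cn\ln^2(2+n\epsilon^2)\ln(2m/\alpha)$ users.

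*Proof.* Lemma 5 gives a sketch $\Phi$ for $T_j$ with failure $2/5$ and some load $\lambda_j$. Let $\Psi$ be a deterministic map whose Gram matrix is the expected Gram matrix of $\Phi$. Its peak is $\lambda_j$.

Let $F$ be one of the statistics, and suppose $|F(P_j)-F(P'_j)|>2\alpha$. The decoder's inputs under $P_j$ and $P'_j$ are then at total variation at least $1/5$. By (1) and Jensen's inequality, $\|\Psi P_j-\Psi P'_j\|\ge2/5$.

For each $u\in\alpha\mathbb Z\cap[0,1]$, the convex sets $\Psi\{F\le u\}$ and $\Psi\{F\ge u+3\alpha\}$ are thus separated by a slab of width $2/5$. From $K\Psi P_j+Z$ we can declare either "$F>u$" or "$F<u+3\alpha$", and the declaration is false with probability at most $e^{-K^2/50}$. If one of the sets is empty, we make the declaration that is always true.

With $K^2=C\ln(2m/\alpha)$, all declarations are true with probability at least $5/6$. Let $u$ be the largest grid point declared to satisfy $F>u$, or $-\alpha$ if there is none. Then $u<F(P_j)<u+4\alpha$, and we output $u+2\alpha$. Apply Lemma 3(b) to $K\Psi$ with $\delta=1/6$, and sum over $j$. ∎

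## 4 Estimating Entropies and Sorted Histograms

We now show that the factor $\min(d,k)$ in Corollary 2 cannot be improved beyond logarithms. In this section every attribute has domain $\{1,\dots,k\}$, and each task must be solved with failure $1/3$.

**Theorem 2.** There is an absolute constant $k_0$ such that the following holds for $k\ge k_0$, $d\ge1$, $\alpha\le1/50$ and $\epsilon\le1$. A non-interactive one-bit $\epsilon$-LDP protocol estimates the entropy of each attribute within $\alpha$, for every joint distribution, with
$$n\le C\,\frac{(k^2+dk)\ln^4(k/\alpha)}{\alpha^2\epsilon^2}.$$
Every $\epsilon$-LDP protocol with this guarantee, even a fully interactive one, needs
$$n\ge c\,\frac{k^2/\ln^3k+dk}{\alpha^2\epsilon^2}.$$

By the case $d=1$, attribute sampling needs at least $c\,dk^2/(\alpha^2\epsilon^2\ln^3k)$ users, even if each group runs an interactive protocol. The upper bound extends to many other statistics.

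**Theorem 3.** Let $k\ge2$ and $\alpha,\epsilon\le1$. Non-interactive one-bit $\epsilon$-LDP protocols can estimate the following for each of $d$ arbitrarily correlated attributes.

(a) A given statistic $\sum_af_a(P_j(a))$, with all $f_a$ 1-Lipschitz, within $\alpha$. This takes at most $C(k^2+dk)\ln^2(k/\alpha)/(\alpha\epsilon)^2$ users.

(b) The sorted vector of frequencies, within $\alpha$ in $\ell_1$. This takes at most $C(k^2+dk)\ln^3(k/\alpha)/(\alpha^4\epsilon^2)$ users.

Part (a) includes the $\ell_1$ distance to a reference histogram. Part (b) yields every $\ell_1$-Lipschitz statistic that does not depend on the names of the values.

### 4.1 Basic Methods

Algorithm 2 adapts precision sampling [15] and multilevel Monte Carlo [16]. Each level doubles the squared precision and halves the fraction of values measured, so all levels have the same load. We write $P$ for the distribution of one attribute, and extend each $f_a$ from $[0,1]$ to $\mathbb R$ by constants.

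> **Algorithm 2: A sketch for $\sum_af_a(P(a))$.**
> *Input:* a parameter $K>0$. Put $L=\lceil\log_2k\rceil$ and $\sigma_\ell=(K2^\ell)^{-1/2}$.
>
> 1. For each value $a$ and each $0\le\ell\le L$, independently draw $I_{a\ell}\sim\operatorname{Bern}(2^{-\ell})$.
> 2. Set $\Phi(a)=\sum_\ell I_{a\ell}\,\mathbf e_{a\ell}/\sigma_\ell$, where the $\mathbf e_{a\ell}$ are orthonormal.
> 3. When $I_{a\ell}=1$, the decoder reads $p_{a\ell}=P(a)+\sigma_\ell Z_{a\ell}$. For $\ell\ge1$, it also forms $p'_{a\ell}=p_{a\ell}+\sigma_\ell Z'_{a\ell}$ with fresh Gaussian noise.
> 4. Return $\displaystyle\hat F=\sum_a\Big[f_a(p_{a0})+\sum_{\ell=1}^L2^\ell I_{a\ell}\big(f_a(p_{a\ell})-f_a(p'_{a\ell})\big)\Big]$.

The load is $K(L+1)$, and the peak is at most $4kK$. In the analysis we define $p_{a\ell}$ and $p'_{a\ell}$ for unselected pairs too, independently of the $I_{a\ell}$.

**Lemma 6.** If all $f_a$ are 1-Lipschitz, the mean squared error of $\hat F$ is at most $k(L+2)/K$.

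*Proof.* The variable $p'_{a\ell}$ has the same law as $p_{a,\ell-1}$. The expectation therefore telescopes to $\mathbb E\hat F=\sum_a\mathbb Ef_a(p_{aL})$, and the bias is at most $k\sigma_L\le\sqrt{k/K}$. The $k(L+1)$ terms of $\hat F$ are independent, and each has variance at most $2^\ell\sigma_\ell^2=1/K$. ∎

For sorted histograms, let $G_P(u)=|\{a:P(a)>u\}|$. Let $\hat G(u)$ be the output of Algorithm 2 with $f_a(p)=\mathbf 1[p>u]$. One sketch provides $\hat G(u)$ for all $u$.

**Lemma 7.**
$$\mathbb E\int_0^1|\hat G-G_P|\,du\le\sqrt{k/K}+\sqrt{\ln(k+1)\Big(10\sqrt{k/K}+2(L+1)k/K\Big)}.$$

*Proof.* By the same telescoping, the integrated bias is at most $\sum_a\mathbb E|p_{aL}-P(a)|\le\sqrt{k/K}$. Put $p'_{a0}=P(a)$. The variance $V(u)$ of $\hat G(u)$ satisfies
$$V(u)\le\sum_{a,\ell}2^\ell\Pr[u\text{ lies between }p_{a\ell}\text{ and }p'_{a\ell}].$$
Any such $u$ is at most $P(a)+|p_{a\ell}-P(a)|+|p_{a\ell}-p'_{a\ell}|$. Both absolute differences have second moment $\sigma_\ell^2$. Hence
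$$\int_0^1\Big(u+\frac1k\Big)V(u)\,du\le\sum_\ell2^\ell\big(2\sigma_\ell+2k\sigma_\ell^2\big)\le10\sqrt{k/K}+2(L+1)k/K.$$
Now bound $\int_0^1\sqrt V$ by Cauchy–Schwarz, using $\int_0^1(u+1/k)^{-1}du=\ln(k+1)$. ∎

*Proof of Theorem 3.* For (a), take $K=6k(L+2)/\alpha^2$. By Lemma 6, the sketch has failure $1/6$.

For (b), take $K=Ck\ln^2k/\alpha^4$, so that the bound in Lemma 7 is at most $\alpha/12$. Output a distribution $P'$ that minimizes $\int_0^1|\hat G-G_{P'}|$. By Markov's inequality and the triangle inequality, $\int_0^1|G_P-G_{P'}|\le\alpha$ with probability at least $5/6$. This integral equals the $\ell_1$ distance between the two sorted frequency vectors.

In both cases, apply Lemma 3(a) with $\delta=1/6$. ∎

*Proof of the upper bound in Theorem 2.* Replace $-p\ln p$ by its chord on $[0,\alpha/k]$. This changes the entropy by at most $\alpha/e$, and the new function is $\ln(k/\alpha)$-Lipschitz. Rescale it and apply Theorem 3(a) with accuracy $\alpha/(2\ln(k/\alpha))$. ∎

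### 4.2 Lower Bounds

**Interactive protocols.** A fully interactive protocol exchanges finitely many bits and may return to a user any number of times. It is $\epsilon$-LDP if, for all public coins, changing one record changes the probability of each transcript by a factor of at most $e^\epsilon$.

Include the public coins in the transcript $z$. A user's messages depend only on her record, her private coins and the transcript so far. So $z$ has a density of the form
$$\prod_i\varphi_i(z,x_i),\qquad\text{where }0<\varphi_i(z,x)\le e^\epsilon\varphi_i(z,x').$$
Non-interactive protocols with arbitrary messages also have this form, and it is the only property we use.

For a distribution $P$ and a signed measure $\Delta$ of total mass zero, put
$$\xi_i(z)=\frac{\langle\varphi_i(z,\cdot),\Delta\rangle}{\langle\varphi_i(z,\cdot),P\rangle}.$$
The likelihood ratio of the transcript under $P+u\Delta$ against $P$ is $\prod_i(1+u\xi_i)$. Moreover,
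$$|\xi_i|\le\epsilon\|\Delta\|_1,\qquad\mathbb E_P\prod_i(1+u_i\xi_i)=1\quad\text{for all real }u_1,\dots,u_n.\tag{5}$$
The identity holds because its left side is the total mass of the signed product measure $\prod_i(P+u_i\Delta)$. Comparing coefficients shows that $\mathbb E_P\,\xi_i\xi_{i'}=0$ for $i\ne i'$.

In the next two lemmas, $k$ is sufficiently large, and $o(1)$ refers to $k\to\infty$.

**Lemma 8.** Estimating each of $d$ entropies within $1/50$ requires $n\ge c\,dk/\epsilon^2$, even with full interaction.

*Proof.* Let $m=\lfloor k/2\rfloor$, and make the attributes independent. For $a\le m$, attribute $j$ gives the values $2a-1$ and $2a$ the probabilities $(1\pm\theta_{ja})/(2m)$. Take $\theta_{ja}=t_jw_{ja}$, where $t_j$ is uniform on $[0,1]$ and $w_{ja}$ is uniform on $[-1/2,1/2]$, all independently.

If $t_j=0$, the entropy of attribute $j$ is $\ln(2m)$. If $t_j=1$, it is lower by at least $\sum_aw_{ja}^2/(2m)$. This quantity converges in probability to $1/24$, which exceeds $2/50$.

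Let $\psi_j(\theta)$ be the probability that the $j$-th estimate is below $\ln(2m)-1/50$. Then
$$\frac14\le\mathbb E[\psi_j\mid t_j=1]-\mathbb E[\psi_j\mid t_j=0]=\sum_a\mathbb E[w_{ja}\,\partial_{ja}\psi_j]\le\frac18\sum_a\mathbb E|\partial_{ja}^2\psi_j|.\tag{6}$$
The last step uses $\mathbb E[wF(w)]=\mathbb E[\tfrac12(\tfrac14-w^2)F'(w)]$ for $w$ uniform on $[-1/2,1/2]$.

Let $\xi_{ija}$ correspond to $\Delta=\partial_{ja}P$. Since $P$ is affine in $\theta_{ja}$, the derivative $\partial_{ja}^2\psi_j$ is the integral of $(\sum_i\xi_{ija})^2-\sum_i\xi_{ija}^2$ over an event. The two nonnegative terms have equal means by (5). Hence
$$|\partial_{ja}^2\psi_j|\le\mathbb E_P\sum_i\xi_{ija}^2.$$

Fix $i$ and $z$, and apply (2) with $\nu=P$ and $q=\varphi_i/\langle\varphi_i,P\rangle$. We have $\xi_{ija}=(h_j(2a-1)-h_j(2a))/(2m)$, and each of the $2m$ values has probability at least $1/(4m)$. Therefore
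$$\sum_{j,a}\xi_{ija}^2\le\frac2m\sum_j\mathbb E_{P_j}h_j^2\le\frac{6\epsilon^2}m.$$
Summing (6) over $j$ gives $n\ge dm/(3\epsilon^2)$. ∎

**Lemma 9.** Estimating one entropy within $1/50$ requires $n\ge ck^2/(\epsilon^2\ln^3k)$, even with full interaction.

*Proof.* Let $m=k-1$, $r=\lceil2\log_2k\rceil$ and $M=256r^2$. Lemma 10 in the appendix gives laws $\mu_0,\mu_1$ on $[0,M]$ with mean one and equal first $r$ moments. Their means of $\theta\ln\theta$ differ by at least $3/2$.

Draw $\theta_1,\dots,\theta_m$ independently from $\mu_b$. Give value $a\le m$ the probability $\theta_a/(2m)$, and give the remaining mass to value $k$. By Hoeffding's inequality, with probability $1-o(1)$ this is a distribution, and its entropy is
$$\tfrac12\ln(4m)-\tfrac12\mathbb E_{\mu_b}[\theta\ln\theta]+o(1).$$
The two entropy values differ by at least $3/4-o(1)$. Thresholding the estimate thus gives an event $E$ whose probabilities under the two priors differ by at least $1/3-o(1)$. We set this probability to zero for invalid $\theta$.

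Change the coordinates from $\mu_0$ to $\mu_1$ one at a time. When changing coordinate $a$, condition on the others. Except with probability $e^{-cm/M^2}=o(1/k)$, their sum is at most $2m-M$, so every $\theta_a\in[0,M]$ is valid. The probability of $E$ at $\theta_a=\zeta$ is then the polynomial
$$\psi(\zeta)=\mathbb E_{\theta_a=0}\Big[\mathbf 1_E\prod_i(1+\zeta\xi_i)\Big],\qquad|\xi_i|\le\epsilon/m.$$

For complex $\zeta$ with $|\zeta|=2M$, we have $|\zeta\xi_i|\le1/2$, and so
$$|1+\zeta\xi_i|\le(1+\xi_i\operatorname{Re}\zeta)\,e^{2|\zeta|^2\xi_i^2}.$$
By (5), $|\psi|\le e^J$ on this circle, where $J=8M^2n\epsilon^2/m^2$. By Cauchy's estimate, the coefficient of $\zeta^p$ is at most $e^J(2M)^{-p}$ in absolute value. Since the first $r$ moments agree,
$$|\mathbb E_{\mu_0}\psi-\mathbb E_{\mu_1}\psi|\le\sum_{p>r}e^J2^{-p}\le e^J/k^2.$$
Summing over the coordinates gives $e^J/k\ge1/3-o(1)$. Thus $J\ge\ln(k/4)$, and the claim follows from $M=O(\ln^2k)$. ∎

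*Proof of the lower bound in Theorem 2.* Take a protocol with accuracy $\alpha$, and put $\tau=50\alpha\le1$. We use it on records in $\{1,\dots,k-1\}^d$. Each user privately keeps her record with probability $\tau$, and otherwise replaces it by $x^*=(k,\dots,k)$.

Her factor becomes $\tau\varphi_i(z,x)+(1-\tau)\varphi_i(z,x^*)$, whose ratios are at most $1+\tau(e^\epsilon-1)$. So the new protocol is $\min(1,2\tau\epsilon)$-LDP.

An entropy $H$ becomes $\tau H-\tau\ln\tau-(1-\tau)\ln(1-\tau)$. The new protocol therefore estimates each original entropy within $\alpha/\tau=1/50$. Apply Lemma 8, and apply Lemma 9 with all attributes but one held fixed. ∎

## 5 Related Work

Attribute sampling is used in Harmony [1] and refined by Wang et al. [2]. Arcolezi et al. [3] compare it with budget splitting for frequency estimation. Matching lower bounds for means are due to Duchi et al. [4] and Duchi and Rogers [8].

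The closest general result is by Edmonds, Nikolov and Ullman [7]. They characterize non-interactive LDP for linear queries by a factorization norm, which in our terms corresponds to the peak of a deterministic sketch. Theorem 1 covers all tasks and separates load from peak, a distinction that requires random sketches. Corollary 3 explains why the distinction does not appear for linear queries. Its reduction from estimation to tests between convex sets is classical; see [23] for the private setting.

Embedding one instance among synthetic ones is the standard opening of direct-sum arguments in communication complexity [10, 11] and distributed estimation [12]. Bessel's inequality is widely used in private lower bounds, for example in [14]. Corollary 1 is an analogue of the theorem of Braverman and Rao [13] that information equals amortized communication. The load is similar in spirit to the $\chi^2$-privacy of Duchi and Ruan [9]. Simulating a local randomizer by rejection sampling goes back to [5, 6]. Sparse vector aggregation [17] and individual privacy accounting [18] also benefit when each record touches few of the queries.

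The sampling scheme in Algorithm 2 comes from [15, 16]. Moment matching for entropy lower bounds was developed by Valiant and Valiant [19] and Wu and Yang [20], and the size-biasing step in our appendix is from [20]. Nonlinear functionals of a single attribute under LDP are studied by Butucea and Issartel [21] and by Issartel [22], who also treats entropy. We do not claim the single-attribute order $k^2$ as new. Lemma 9 is included to keep the argument self-contained and to cover full interaction. The new content of Theorem 2 is its dependence on $d$.

## 6 Conclusion

For non-interactive LDP with $\epsilon\le1$ on finite domains, we have determined the cost of arbitrary per-attribute tasks, up to logarithmic factors and a small change in failure probability. The peak is paid once and the loads add up. Attribute sampling is nearly optimal for the means and frequencies for which Harmony introduced it. For entropy it loses a factor of about $\min(d,k)$, which is the largest loss possible.

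The general characterization does not cover interactive protocols, large privacy budgets, or protocols that rely on a promise about the other attributes. We have not tried to optimize the constants or logarithmic factors, and we have not evaluated the algorithms experimentally.

## References

[1] T. T. Nguyên, X. Xiao, Y. Yang, S. C. Hui, H. Shin, J. Shin. Collecting and analyzing data from smart device users with local differential privacy. arXiv:1606.05053, 2016.

[2] N. Wang et al. Collecting and analyzing multidimensional data with local differential privacy. ICDE, 2019.

[3] H. H. Arcolezi et al. Improving the utility of locally differentially private protocols for longitudinal and multidimensional frequency estimates. arXiv:2111.04636, 2021.

[4] J. Duchi, M. Jordan, M. Wainwright. Minimax optimal procedures for locally private estimation. JASA, 2018.

[5] S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, A. Smith. What can we learn privately? SIAM J. Comput., 2011.

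[6] R. Bassily, A. Smith. Local, private, efficient protocols for succinct histograms. STOC, 2015.

[7] A. Edmonds, A. Nikolov, J. Ullman. The power of factorization mechanisms in local and central differential privacy. STOC, 2020.

[8] J. Duchi, R. Rogers. Lower bounds for locally private estimation via communication complexity. COLT, 2019.

[9] J. Duchi, F. Ruan. The right complexity measure in locally private estimation: it is not the Fisher information. arXiv:1806.05756, 2018.

[10] A. Chakrabarti, Y. Shi, A. Wirth, A. Yao. Informational complexity and the direct sum problem for simultaneous message complexity. FOCS, 2001.

[11] Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar. An information statistics approach to data stream and communication complexity. JCSS, 2004.

[12] A. Garg, T. Ma, H. Nguyen. On communication cost of distributed statistical estimation and dimensionality. NIPS, 2014.

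[13] M. Braverman, A. Rao. Information equals amortized communication. IEEE Trans. Inf. Theory, 2014.

[14] J. Acharya, C. Canonne, Z. Sun, H. Tyagi. Unified lower bounds for interactive high-dimensional estimation under information constraints. NeurIPS, 2023.

[15] A. Andoni, R. Krauthgamer, K. Onak. Streaming algorithms via precision sampling. FOCS, 2011.

[16] M. Giles. Multilevel Monte Carlo path simulation. Operations Research, 2008.

[17] M. Zhou, T. Wang, T.-H. H. Chan, G. Fanti, E. Shi. Locally differentially private sparse vector aggregation. IEEE S&P, 2022.

[18] V. Feldman, T. Zrnic. Individual privacy accounting via a Rényi filter. NeurIPS, 2021.

[19] G. Valiant, P. Valiant. Estimating the unseen: an $n/\log n$-sample estimator for entropy and support size, shown optimal via new CLTs. STOC, 2011.

[20] Y. Wu, P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. IEEE Trans. Inf. Theory, 2016.

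[21] C. Butucea, Y. Issartel. Locally differentially private estimation of functionals of discrete distributions. NeurIPS, 2021.

[22] Y. Issartel. Functional estimation under local differential privacy: general lower bounds and applications to entropy and power sums. arXiv:2611.25063, 2026.

[23] A. Rohde, L. Steinberger. Geometrizing rates of convergence under local differential privacy constraints. Ann. Statist., 2020.

## Appendix

**Lemma 10.** For every integer $r\ge1$, there are laws $\mu_0,\mu_1$ on $[0,256r^2]$ with mean one and equal first $r$ moments, such that
$$\mathbb E_{\mu_1}[\theta\ln\theta]-\mathbb E_{\mu_0}[\theta\ln\theta]\ge3/2.$$

*Proof.* Let $\rho=1-1/(8r)$, and define
$$U(t)=\frac{|1-\rho e^{it}|^2}{(1-\rho)^2}\in[1,256r^2],\qquad w(t)=\sum_{|m|<r}\Big(1-\frac{|m|}r\Big)e^{imt}.$$
The function $w$ is the Fejér kernel, so it is nonnegative.

For $b\in\{0,1\}$, consider the $2r$ nodes $t=\pi(2l+b)/(2r)$, where $0\le l<2r$. The average of $e^{imt}$ over these nodes is $(-1)^{bq}$ if $m=2rq$ for an integer $q$, and is zero otherwise. Hence the weights $w(t)/(2r)$ form a probability distribution on the nodes. Write $\mathbb E_b$ for its expectation.

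For $0\le p\le r$, the trigonometric polynomial $wU^p$ has degree less than $2r$. Therefore $\mathbb E_0U^p=\mathbb E_1U^p$. Next,
$$\ln U=-2\ln(1-\rho)-\sum_{m\ne0}\frac{\rho^{|m|}}{|m|}e^{imt},$$
which gives
$$\mathbb E_1\ln U-\mathbb E_0\ln U=2\sum_{q\text{ odd}}\ \sum_{|m|<r}\Big(1-\frac{|m|}r\Big)\frac{\rho^{|2rq-m|}}{|2rq-m|}.$$
All terms are positive, so we may keep only $q=\pm1$. The coefficients $1-|m|/r$ are symmetric and sum to $r$, and $y\mapsto\rho^y/y$ is convex for $y>0$. By Jensen's inequality, the difference is at least $2\rho^{2r}\ge3/2$.

Finally, let $\mu_b$ give each value $u$ of $U$ the mass $\Pr_b[U=u]/u$, and put the remaining mass at zero. This is possible because $U\ge1$. Then $\mathbb E_{\mu_b}\theta^p=\mathbb E_bU^{p-1}$ for $p\ge1$, and $\mathbb E_{\mu_b}[\theta\ln\theta]=\mathbb E_b\ln U$. ∎
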